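\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\T}{\intercal}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ba}{{\bf a}}
\newcommand{\be}{{\bf e}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}
\title{\bf Estimation of higher-level correlations from misannotated
lower-level measurements, with sharp thresholds for random binding matrices}
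\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Correlations between proteins or gene pathways are estimated from peptides or
genes through a binding matrix taken from a database. This paper studies a
Gaussian latent factor model in which up to a fraction $\alpha$ of the listed
members of each higher-level variable may violate the model arbitrarily. For any
binding matrix whose $p$ higher-level variables each have at least a large
multiple of $\log p$ members, we bound the minimax error above and below through
the $\ell_1$ norms of unbiased aggregation weights. For sparse random binding
matrices the two bounds have the same exponent. Suppose that each higher-level
variable has about $m$ members, with $\log p\ll m=p^{o(1)}$, that a fraction
$\omega$ of them are unique, and that each shared variable belongs to $d\le m^\nu$
higher-level variables, where $\nu<1$. If $\alpha<\omega/2$, then $n$ subjects
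give error $n^{-1/2}$ up to logarithms. Beyond this point unique variables alone
fail, and shared variables identify the correlations up to the sharp threshold
$\{1-(1-\omega)(1-1/d)^{d-1}\}/2$. Between the two thresholds the minimax error is
$\min\{1,p^{(1+o(1))\theta}n^{-1/2}\}$ up to powers of $m$, where
$\theta=\log(d-1)/\log\{m(d-1)\}$. The factor $p^\theta$ disappears if the
misannotated variables are known. The estimator that attains this rate is not
shown to be computable in polynomial time.
\end{abstract}
Breakdown point, correlation matrix, latent variables, minimax rate, shared variables

\section{Introduction}\label{sec:intro}

Proteins and gene pathways are usually studied through their peptides and genes.
A binding matrix records which lower-level variables belong to which higher-level
variables. \citet{wang} used this matrix in a latent factor model and estimated
the higher-level correlations without aggregating the data. Their estimator is
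root-$n$ consistent if every higher-level variable has two unique members, and its
formula involves only the unique variables. Shared variables are nevertheless
plentiful. The lung cancer study in that paper has more than a thousand shared
genes, and 18 of its 127 pathways lack two unique genes. Moreover, a binding matrix
can be wrong. A gene may not follow the pathway in which it is listed, or it may
respond weakly to one in which it is not. A pathway with few unique genes can lose
all of them to a small fraction of such errors.

This paper asks how much misannotation the shared variables can compensate for,
and how many subjects the compensation costs. Existing work falls into two groups.
The first concerns structured factor models. It learns the loadings from pure
variables \citep{bing} or identifies them from a correct zero pattern
\citep{sturma}, and it requires every variable to follow the model. The second
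concerns contamination. Robust covariance estimators protect against corrupted
subjects \citep{chen}, whereas a misannotated variable is wrong for every subject.
The closest results are the majority rule for invalid instruments \citep{kang} and
the theory of state estimation with attacked sensors \citep{fawzi,mishra}. In the
latter, for a fixed system observed for a long time, $s$ corrupted sensors cost as
much as $2s$ deleted ones. We use this deletion principle. We also show that when
$p$ is large, not knowing which variables are wrong can cost far more than deleting
twice as many.

We first prove finite-sample upper and lower bounds for Gaussian data and any
binding matrix in which every higher-level variable has at least a large multiple
of $\log p$ members. The bounds depend on the $\ell_1$ norm of the weights needed to
isolate one higher-level variable, whereas sampling variance depends on the $\ell_2$
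norm. We then evaluate the bounds for sparse random binding matrices with both
unique and shared variables. Our main result, Theorem~\ref{thm:main}, finds three
regimes separated by two explicit thresholds. In the first, unique variables
suffice. In the second, shared variables are indispensable, and the required sample
size can be polynomial in $p$, although $p^{o(1)}$ subjects would suffice if the
wrong variables were known. In the third, the correlations are not identifiable.
The third regime begins strictly below one half, so a correct majority in every
pathway is not enough.

Throughout the paper, bold lowercase letters are vectors and uppercase letters
usually denote matrices. We write $\ba_j^\T$ for the $j$-th row of $A$, $A_\cT$ for
the rows indexed by $\cT$, and $\be_l$ for a standard basis vector. The $\ell_\beta$
norm is $\|\bv\|_\beta$, and $\|\bv\|_0$ counts nonzero entries. For a matrix $G$, let
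$\|G\|_{\max}=\max_{j,k}|g_{jk}|$. If $G$ is positive semi-definite, let
$\|\bw\|_G=(\bw^\T G\bw)^{1/2}$.

\section{Model}\label{sec:model}

We observe $q$ lower-level variables $\bz_i=(z_{i1},\ldots,z_{iq})^\T$ on subjects
$i=1,\ldots,n$. The $p\ge2$ higher-level variables $\bx_i$ are latent. The database
supplies $A\in\{0,1\}^{q\times p}$, whose rows contain between one and $d$ ones. Let
$\cM_l=\{j:a_{jl}=1\}$ be the listed members of the $l$-th higher-level variable. Let
$\cS_l\subset\cM_l$ be its unique members, which are listed nowhere else.

Fix $\alpha\in(0,1)$. A set $\cB\subset\{1,\ldots,q\}$ is {\it $\alpha$-admissible} if
$|\cB\cap\cM_l|\le\alpha|\cM_l|$ for every $l$. We assume that, for an unknown
$\alpha$-admissible set $\cB$ of {\it misannotated} variables,
\begin{equation}\label{model}
z_{ij}=\ba_j^\T\bx_i+\varepsilon_{ij}\qquad(j\notin\cB).
\end{equation}
The vectors $\bx_i\sim N({\bf0},\Sigma)$ and $\beps_i\sim N({\bf0},\Gamma)$ are all
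independent. The unknown matrix $\Sigma$ is positive definite with
$1/4\le\sigma_{ll}\le4$, and the unknown matrix $\Gamma$ is diagonal with entries
$0<\gamma_j\le4$. The measurements with $j\in\cB$ are arbitrary. Write
$C=A\Sigma A^\T+\Gamma$. The case $\cB=\emptyset$ is the Gaussian version of the
model of \citet{wang}.

Our target is the correlation matrix $R=(r_{lk})$ of $\bx_i$, and the minimax risk is
\[
\cR_n(A,\alpha)=\inf_{\widehat R}\,\sup\,\E\|\widehat R-R\|_{\max},
\]
where the supremum is over the model just described. All our lower bounds already
hold in the {\it linear submodel} $\bz_i=\widetilde A\bx_i+\beps_i$, where
$\widetilde A$ is a real matrix that agrees with $A$ outside the rows in $\cB$.

Two explanations of the same data may discard different variables. We therefore call
$\cT$ an {\it $\alpha$-core} if its complement is a union of two $\alpha$-admissible
sets. A vector $\bw\in\mathbb R^q$ is a {\it rule for $l$ on $\cT$} if it vanishes
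outside $\cT$ and $A^\T\bw=\be_l$. If the variables in $\cT$ are correctly annotated,
then $\bw^\T\bz_i$ equals $x_{il}$ plus independent noise. Define
\[
K(\alpha)=\max_{\cT,\,l}\ \min\{\|\bw\|_1:\bw\text{ is a rule for }l\text{ on }\cT\},
\]
where $\cT$ ranges over the $\alpha$-cores and $\min\emptyset=\infty$. Let
$K^*(\alpha)$ be the infimum of $K_1K_2$ over all $K_1,K_2\ge1$ such that every $l$ has,
on every $\alpha$-core, a rule with $\|\bw\|_1\le K_1$ and $\|\bw\|_2\le K_2$. A rule for
$l$ has $\sum_{j\in\cM_l}w_j=1$, and $\|\bw\|_2\le\|\bw\|_1$. Hence
\[
1\le K(\alpha)\le K^*(\alpha)\le K(\alpha)^2 .
\]

\begin{lemma}\label{lem:id}
We have $K(\alpha)=\max_\cT\sup_{\bv\ne{\bf0}}\|\bv\|_\infty/\|A_\cT\bv\|_\infty$. If
$K(\alpha)=\infty$, then $R$ is not identifiable in the linear submodel, and
$\cR_n(A,\alpha)\ge1/5$ for every $n$.
\end{lemma}

The second statement is the deletion principle in our setting. All proofs are given
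in Section~\ref{sec:supp}. We next show that the size of $K(\alpha)$ governs the
accuracy of estimation.

\section{Robust Direct Estimation}\label{sec:est}

Let $\widehat C=(\widehat c_{jk})=n^{-1}\sum_i\bz_i\bz_i^\T$. We fit the standard
deviations of all weighted sums of the retained variables. Let
$(\widehat\cB,\widehat\Sigma,\widehat\Gamma)$ be a measurable minimizer of
\begin{equation}\label{crit}
\sup\Big\{\big|\,\|\bw\|_{\widehat C}-\|\bw\|_{A\Sigma'A^\T+\Gamma'}\big|:
\|\bw\|_1\le1,\ w_j=0\text{ for }j\in\cB'\Big\}
\end{equation}
over $\alpha$-admissible $\cB'$ and over $(\Sigma',\Gamma')$ in the closure of the
parameter set. Let $\widehat R_{\rm rob}$ be the correlation matrix of
$\widehat\Sigma$. This is a minimum distance estimator in the sense of
\citet{donoho}. It is positive semi-definite, and it requires $\alpha$ as an input.

\begin{theorem}\label{thm:upper}
For each $\zeta\in(0,1)$ there is a constant $\kappa$, depending only on $\zeta$, such
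that the following holds. If $\min_l|\cM_l|\ge\kappa\log p$, then for every $n$ and
every distribution in model \eqref{model},
\[
\E\|\widehat R_{\rm rob}-R\|_{\max}\le\kappa\,d^2K^*(\alpha+\zeta)\sqrt{\frac{\log q}{n}} .
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
For each $\zeta\in(0,\alpha)$ there is a constant $\kappa$, depending only on $\zeta$,
such that the following holds. If $\min_l|\cM_l|\ge\kappa\log p$, then for every $n$,
\[
\cR_n(A,\alpha)\ge\frac1\kappa\min\left\{1,\frac{K(\alpha-\zeta)}{\sqrt{n\log q}}\right\}.
\]
\end{theorem}

Apart from $d$, logarithms and an arbitrarily small change in $\alpha$, the factor that
multiplies $n^{-1/2}$ thus lies between $K$ and $K^2$. It is of order $K$ whenever
rules of nearly minimal $\ell_1$ norm can be chosen with bounded $\ell_2$ norm. An
$\ell_1$ norm is familiar as the worst-case bias when {\it every} moment condition may
be slightly wrong \citep{armstrong}. Theorem~\ref{thm:lower} shows that nearly the same
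loss is forced when all but a small fraction of the variables follow the model
exactly.

When unique variables are abundant, it suffices to replace the averages in the direct
estimator of \citet{wang} by medians:
\begin{equation}\label{med}
\widehat\sigma_{lk}=\operatorname*{median}_{j\in\cS_l}\
\operatorname*{median}_{j'\in\cS_k\setminus\{j\}}\widehat c_{jj'} .
\end{equation}
To form correlations, we clip the variances to $[1/4,4]$ and the resulting ratios to
$[-1,1]$. If $|\cS_l|>2\alpha|\cM_l|+1$ for all $l$, correctly annotated variables form a
strict majority in each median. Then $|\widehat\sigma_{lk}-\sigma_{lk}|$ is at most the
largest $|\widehat c_{jj'}-c_{jj'}|$ over correctly annotated unique variables. By
Bernstein's inequality, the risk is $O(\sqrt{\log q/n})$. The next section shows what
happens when the unique variables are too few.

\section{Random Binding Matrices}\label{sec:random}

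We consider the following {\it random binding matrix} (RBM) design, with $\omega\in[0,1)$
and $\nu\in(0,1)$ fixed.
\begin{description}
\item[RBM] Each higher-level variable has $\lfloor\omega m\rfloor$ unique members. There
are $\lfloor(1-\omega)mp/d\rfloor$ shared variables, and each belongs to an independent,
uniformly chosen set of $d$ higher-level variables. As $p\to\infty$, we have
$m/\log p\to\infty$, $m=p^{o(1)}$ and $2\le d\le m^\nu$. Either $d$ is fixed or
$d\to\infty$.
\end{description}
Put $\tau_d=(1-1/d)^{d-1}$ and $\tau=\lim\tau_d\in[1/e,1/2]$, and define
\[
\alpha_1=\frac\omega2,\qquad
\alpha_2=\frac{1-(1-\omega)\tau}{2},\qquad
\theta=\frac{\log(d-1)}{\log\{m(d-1)\}} .
\]

\begin{theorem}\label{thm:main}
Assume RBM, and fix $\alpha,\eta\in(0,1)$. There is a constant $\kappa$, depending only
on $(\alpha,\eta,\omega,\nu,\tau)$, such that with probability tending to one the matrix
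$A$ has the following properties for all $n\ge1$.
\begin{enumerate}
\item[(a)] If $\alpha<\alpha_1$, then
$\kappa^{-1}(n\log q)^{-1/2}\le\cR_n(A,\alpha)\le\kappa(\log q/n)^{1/2}$.
\item[(b)] If $\alpha_1<\alpha<\alpha_2$, then
\[
\frac1\kappa\min\left\{1,\frac{p^{(1-\eta)\theta}}{m^\kappa\sqrt n}\right\}
\le\cR_n(A,\alpha)\le\frac{m^\kappa p^{(1+\eta)\theta}}{\sqrt n},
\]
and $\widehat R_{\rm rob}$ attains the upper bound. Every estimator that uses only unique
variables has worst-case risk at least $1/5$. If $\cB$ is revealed, the minimax risk is
at most $m^\kappa/\sqrt n$.
\item[(c)] If $\alpha>\alpha_2$, then $R$ is not identifiable and $\cR_n(A,\alpha)\ge1/5$.
\end{enumerate}
\end{theorem}

Shared variables therefore raise the breakdown point from $\alpha_1$ to $\alpha_2$. With
no unique variables, $\alpha_2$ equals $1/4$ for $d=2$ and $5/18$ for $d=3$, and it
increases to $(1-1/e)/2\approx0.316$.

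The cost in part (b) depends strongly on how widely variables are shared. Take
$m=\lceil\log^2p\rceil$, and consider the sample size needed for a fixed small error.
For $d=2$ it is at most a power of $\log p$. For $d=3$ it is
\[
\exp\{(\log2+o(1))\log p/\log\log p\},
\]
and for $d=\lceil\sqrt m\,\rceil$ it is $p^{2/3+o(1)}$. In all three cases a power of
$\log p$ suffices when $\cB$ is known. If $\omega=0$, these costs apply to every fixed
$\alpha\in(0,\alpha_2)$, however small.

The exponent has a simple heuristic explanation. To isolate $x_{il}$ from a shared
member, one must subtract its $d-1$ other higher-level variables, which must be isolated
in turn. Each round multiplies the $\ell_1$ norm of the weights by $d-1$ and the number
of higher-level variables involved by about $m(d-1)$. All $p$ are reached when the
$\ell_1$ norm is $p^\theta$. Independent noise averages out along the way, but small
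systematic errors add up.

\section{Discussions}

For sparse random binding matrices, we have found how much misannotation can be tolerated
and the exponent of its statistical cost. Unique and shared variables play different
roles. Enough unique variables keep the error near $n^{-1/2}$, while shared variables
preserve identifiability after the unique ones have failed.

Several restrictions should be noted. First, \eqref{crit} involves a combinatorial search,
and we do not know whether the rate in Theorem~\ref{thm:main}(b) is attainable in
polynomial time. Second, for a general matrix the quantities $K$ and $K^*$ in our two
bounds can differ, and we do not treat $\alpha=\alpha_1$ or $\alpha=\alpha_2$. Third, our
lower bounds use real-valued wrong loadings, which may be very small. The problem may be
easier if the true loadings are known to be binary. Finally, the condition on $|\cM_l|$
suits gene pathways better than proteins with few peptides. The results are theoretical,
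and we report no numerical study.

\section{Supplementary Material}\label{sec:supp}

\subsection{Proof of Lemma \ref{lem:id}}

By linear programming duality, the least $\ell_1$ norm of a rule for $l$ on $\cT$ is
$\sup\{v_l:\|A_\cT\bv\|_\infty\le1\}$. This gives the first statement.

The following construction underlies all our lower bounds. Write the complement of a core
$\cT$ as a disjoint union of admissible sets $\cB_0$ and $\cB_1$. Take $\bv$ with
$v_l=\|\bv\|_\infty=\rho\le1/2$, put ${\bf f}=A\bv$, and choose $k\ne l$. For independent
$\bxi_i\sim N({\bf0},I_p)$ and $\beps_i\sim N({\bf0},I_q)$, let
\begin{equation}\label{two}
\bz_i=A\bxi_i+\bu\,\xi_{ik}+\beps_i,\qquad
u_j=f_j\ \ (j\in\cB_0),\qquad u_j=0\ \ (j\in\cB_1).
\end{equation}
Under hypothesis 0 we set $\bx_i=\bxi_i$. Then $r_{lk}=0$, and variable $j$ satisfies
\eqref{model} if $u_j=0$. Under hypothesis 1 we set $\bx_i=\bxi_i+\bv\,\xi_{ik}$. Then
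$r_{lk}=\rho/(1+\rho^2)^{1/2}\ge4\rho/5$ and
\[
\bz_i=A\bx_i+(\bu-{\bf f})x_{ik}/(1+v_k)+\beps_i ,
\]
so variable $j$ satisfies \eqref{model} if $u_j=f_j$. In both cases $\Sigma$ is positive
definite with diagonal in $[1/4,4]$.

If $K(\alpha)=\infty$, choose $A_\cT\bv={\bf0}$, $\rho=1/2$ and $u_j=0$ on $\cT$. The
misannotated sets lie in $\cB_0$ and $\cB_1$ respectively. The data have the same law
under both hypotheses, and the two values of $r_{lk}$ differ by at least $2/5$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

The matrix deviation inequality \citep[Theorem 9.1.1]{vershynin} states that, for an
$n\times q$ standard Gaussian matrix $G$ and a bounded set $\cU\subset\mathbb R^q$,
\[
\E\sup_{{\bf t}\in\cU}\big|\,\|G{\bf t}\|_2-\sqrt n\|{\bf t}\|_2\big|
\le\kappa_0\,\E\sup_{{\bf t}\in\cU}|{\bf g}^\T{\bf t}|,\qquad{\bf g}\sim N({\bf0},I_q),
\]
where $\kappa_0$ is an absolute constant. Let $\Xi$ be the value of \eqref{crit} at the
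true $(\cB,\Sigma,\Gamma)$. Take $\cU=\{C^{1/2}\bw:\|\bw\|_1\le1\}$. Since
$c_{jj}\le8d^2$, we get $\E\,\Xi=O(d\sqrt{\log q/n})$.

Put $\widetilde C=A\widehat\Sigma A^\T+\widehat\Gamma$ and $Q=C+\widetilde C$, and let $\cT$
be the complement of $\cB\cup\widehat\cB$. By minimality, every $\bw$ supported on $\cT$
satisfies $|\,\|\bw\|_{\widetilde C}-\|\bw\|_C|\le2\Xi\|\bw\|_1$. Hence
$|\bw^\T(\widetilde C-C)\bw|\le4\Xi\|\bw\|_1\|\bw\|_Q$. Polarization gives, for $\bw,\bw'$
supported on $\cT$,
\begin{equation}\label{polar}
|\bw^\T(\widetilde C-C)\bw'|\le2\Xi(\|\bw\|_1+\|\bw'\|_1)(\|\bw\|_Q+\|\bw'\|_Q).
\end{equation}

Let $(K_1,K_2)$ be feasible in the definition of $K^*(\alpha+\zeta)$. All rules below are
chosen to obey these two bounds. Such a rule has
$\|\bw\|_Q^2\le2(4+4K_2^2)\le16K_2^2$. Fix $l$ and $k$, possibly equal, and a rule $\bw$
for $l$ on $\cT$.

To remove the noise variances, assign the lower-level variables independently and
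uniformly to $s=\lceil2/\zeta\rceil$ classes $\cF_1,\ldots,\cF_s$. Let $\bw^{(t)}$ agree
with $\bw$ on $\cF_t$ and vanish elsewhere. By Chernoff's bound, all classes are
$\zeta$-admissible with probability at least $1-sp\exp\{-\min_l|\cM_l|/(3s)\}$, which
exceeds $3/4$ for large $\kappa$. Over the random assignment, the mean of
$\sum_t\|\bw^{(t)}\|_Q^2$ is at most
\[
\|\bw\|_Q^2+\sum_jw_j^2(Q)_{jj}\le32d^2K_2^2 .
\]
By Markov's inequality, some assignment has admissible classes and
$\|\bw^{(t)}\|_Q\le8dK_2$ for all $t$.

Each $\cT\setminus\cF_t$ is an $(\alpha+\zeta)$-core, so it carries a rule $\bu^{(t)}$ for
$k$. The vectors $\bw^{(t)}$ and $\bu^{(t)}$ have disjoint supports. Therefore
\[
\sum_t\bw^{(t)\T}(\widetilde C-C)\bu^{(t)}
=\sum_t\bw^{(t)\T}A(\widehat\Sigma-\Sigma)\be_k=\widehat\sigma_{lk}-\sigma_{lk}.
\]
By \eqref{polar}, $\|\widehat\Sigma-\Sigma\|_{\max}\le48\,sdK_1K_2\,\Xi$. Correlations are
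Lipschitz functions of the covariances when the variances lie in $[1/4,4]$. Taking
expectations completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We use priors with matching moments, as in \citet{cai}. For a single location parameter
under mean-shift contamination, see \citet{carpentier} and \citet{kotekal}.

Put $\pi_0=\zeta/2$, $L=\lceil\log_2(16q)\rceil$ and $H=L/\pi_0\ge2$. For polynomials $P$ of
degree at most $L$, Bernstein's inequality for the derivative gives
\[
|P(1)-P(0)|\le\frac{L}{\sqrt{H^2-1}}\max_{[-H,H]}|P|\le2\pi_0\max_{[-H,H]}|P| .
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure
$\lambda=\lambda_+-\lambda_-$ on $[-H,H]$, of total variation at most $2\pi_0$, with
$\int P\,d\lambda=P(1)-P(0)$ for all such $P$. Taking $P=1$ shows that $\lambda_+$ and
$\lambda_-$ have equal mass, which is at most $\pi_0$. Normalize $\delta_0+\lambda_+$ and
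$\delta_1+\lambda_-$ to probability measures $\mu_0$ and $\mu_1$, where $\delta_t$ is a point
mass. Their first $L$ moments agree, and $\mu_b(\{b\})\ge1-\pi_0$ for $b=0,1$.

Put $h=\pi_0/(16\sqrt{Ln})$. By Lemma~\ref{lem:id}, there are an $(\alpha-\zeta)$-core $\cT$,
an index $l$ and a vector $\bv$ with
\[
v_l=\|\bv\|_\infty=\rho:=\min\{1/2,\,hK(\alpha-\zeta)\},\qquad\|A_\cT\bv\|_\infty\le h .
\]
Use \eqref{two}. Under hypothesis $b$, set $u_j=f_jU_j$ for $j\in\cT$, with independent
$U_j\sim\mu_b$.

Reveal $\bxi_1,\ldots,\bxi_n$, and put ${\bf y}=(\xi_{1k},\ldots,\xi_{nk})^\T$. The $q$ data
columns are then independent. The law of a column can differ between the hypotheses only
if $j\in\cT$, and then only through a statistic distributed as
$N(f_jU_j\|{\bf y}\|_2,1)$. With probability at least $15/16$ we have
$\|{\bf y}\|_2^2\le16n$, in which case this mean is at most $\sqrt L/4$ in absolute value.

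Let $g_0,g_1$ be the two mixture densities of the statistic and $\varphi$ the standard
normal density. Let $\Delta_t$ be the difference between the $t$-th moments of the two
mixing laws. The Hermite expansion and $t!\ge(t/e)^t$ give
\[
\int\frac{(g_0-g_1)^2}{\varphi}=\sum_{t>L}\frac{\Delta_t^2}{t!}
\le4\sum_{t>L}\frac{(L/16)^t}{t!}\le4\cdot4^{-L}.
\]
Each column thus contributes total variation at most $2^{-L}\le1/(16q)$. The two laws of
the data are within total variation $1/8$.

Under hypothesis $b$, the misannotated set lies in $\cB_b\cup\{j\in\cT:U_j\ne b\}$. The
second set is $\zeta$-admissible with probability at least
$1-p\exp(-\pi_0\min_l|\cM_l|/3)$, which exceeds $15/16$ for large $\kappa$. Condition each
prior on this event. Both priors now lie in the linear submodel, and the two laws are
within total variation $1/4$. The target $r_{lk}$ is constant under each prior, and its two
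values differ by at least $4\rho/5$. Le Cam's inequality gives
$\cR_n(A,\alpha)\ge\frac12\cdot\frac45\rho\cdot\frac34$. \qed

\subsection{Expansion of random binding matrices}

For a 0--1 matrix $G$ and a set $\cU$ of columns, let $N_G(\cU)$ be the number of rows with a
one in $\cU$. Let $X_G(\cU)$ be the number of ones in these columns minus $N_G(\cU)$. Deleting
rows cannot increase $X_G$. The next lemma uses the ordering argument of \citet{berinde};
related $\ell_\beta$ bounds appear in \citet{allenzhu} and \citet{guruswami}.

\begin{lemma}\label{lem:exp}
Suppose that every row of $G$ has at most $r+1$ ones, where $r\ge1$. Suppose also that
$N_G(\cU)\ge b|\cU|$ and $X_G(\cU)\le D|\cU|$ whenever $|\cU|\le s$, where $b,D>0$. Then, for
$\beta\ge1$ and $\|\bv\|_0\le s$,
\[
\|G\bv\|_\beta\ge\{b^{1/\beta}-(Dr^{\beta-1})^{1/\beta}\}\|\bv\|_\beta .
\]
\end{lemma}
\begin{proof}
Order the columns by decreasing $|v_l|$. Let $G_1$ keep only the first one in each row, and
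put $G_2=G-G_1$. For $t\le s$, the first $t$ columns contain at least $bt$ ones of $G_1$ and
at most $Dt$ ones of $G_2$. Summation by parts gives
$\|G_1\bv\|_\beta^\beta\ge b\|\bv\|_\beta^\beta$. After H\"older's inequality in each row, it
also gives $\|G_2\bv\|_\beta^\beta\le Dr^{\beta-1}\|\bv\|_\beta^\beta$.
\end{proof}

From now on we assume RBM and take $p$ large. Let $q_0$ be the number of shared variables,
and put $\bar m=q_0d/p\sim(1-\omega)m$. Note that $q\le mp$. Fix $D\in(1,2)$ and put
\[
s_0=\lfloor pm^{-6/(D-1)}\rfloor,\qquad s_1=\lceil pm^{-(1+\nu)/2}\rceil .
\]
Then $s_0\to\infty$, $ds_1/p\to0$ and $ms_1/p\to\infty$. Given $\bv\in\mathbb R^p$ and $h>0$,
let $Y$ be the sum of $d-1$ entries of $\bv$ drawn independently and uniformly. Define
$\phi(t)=\pr(|t+Y|\le h)$.

\begin{lemma}\label{lem:rand}
With probability tending to one, the following hold, with uniform $o(\cdot)$ terms.
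\begin{enumerate}
\item[(P1)] Every higher-level variable has $(1+o(1))\bar m$ shared members. Hence
$|\cM_l|=(1+o(1))m$.
\item[(P2)] $X_A(\cU)\le D|\cU|$ if $|\cU|\le s_0$, and $X_A(\cU)\le|\cU|m/\log m$ if
$|\cU|\le2s_1$.
\item[(P3)] Any $s\le s_0$ shared variables together belong to at least $(d-D)s$ higher-level
variables other than the first.
\item[(P4)] For all $\bv$, $h$ and $\cU$ with $|\cU|=s_1$, at most
$\bar m\sum_{l\in\cU}\phi(v_l)+o(ms_1)$ shared rows have a one in $\cU$ and satisfy
$|\ba_j^\T\bv|\le h$.
\end{enumerate}
\end{lemma}
\begin{proof}
(P1) follows from Chernoff's bound, since $m/\log p\to\infty$.

For (P2), let $|\cU|=s$ and $\mu=ds/p$. The number $V$ of ones that a shared row has in $\cU$
satisfies $\pr(V\ge t)\le\mu^t/t!$. Thus $\E\,y^{(V-1)_+}\le1+y\mu^2$ for $1\le y\le1/\mu$.
For $\mu m\le D'\le m$, take $y=D'/(\mu m)$ and use $q_0\mu\le ms$. Markov's inequality and a
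union bound show that some set of size $s$ has $X_A(\cU)>D's$ with probability at most
\[
\left\{\frac{ep}{s}\left(\frac{emds}{D'p}\right)^{D'}\right\}^s .
\]
For $D'=D$ and $s\le s_0$, the term in braces is at most
$e^3m^4(s/p)^{D-1}\le e^3/m^2$. For $D'=m/\log m$ and $s\le2s_1$, the inner ratio is at most
$1/2$, so the term in braces is at most $e^2m^22^{1-D'}$. Both bounds tend to zero, and we
may sum over $s\ge1$.

For (P3), reveal the $ds$ memberships of $s$ given shared variables one at a time. Each hits
the first column or a column already seen with conditional probability at most $2ds/p$. So
there are more than $Ds$ such hits with probability at most $(2ed^2s/p)^{Ds}$. There are at
most $(emp/s)^s$ choices of variables. The product is at most
$\{4e^3m^5(s/p)^{D-1}\}^s\le(4e^3/m)^s$, whose sum over $s$ tends to zero.

For (P4), fix $\cU$ and a tolerance $\epsilon\in(0,1/2)$. The number $N$ of shared rows meeting
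$\cU$ is binomial with mean $(1+o(1))\bar ms_1\gg p$. It is within a factor $1\pm\epsilon$ of
its mean except with probability $o(2^{-p})$. Given their indices, these rows are independent
and identically distributed. The Vapnik--Chervonenkis inequality
\citep[Theorem 12.5]{devroye} bounds the probability that their empirical law errs by more
than $\epsilon$ on some set of a class by $8S\exp(-N\epsilon^2/32)$, where $S$ is the $N$-th
shatter coefficient of the class. The sets $\{\ba:|\ba^\T\bv|\le h\}$ are intersections of two
half-spaces, so Sauer's lemma gives $S\le\{eN/(p+1)\}^{2(p+1)}$. As $N/p\to\infty$, this
probability is also $o(2^{-p})$.

Take a union bound over $\cU$ and let $\epsilon\to0$ slowly. The count in (P4) then exceeds its
mean by at most $o(ms_1)$. The mean is at most
\[
q_0\sum_{l\in\cU}\frac dp\,\pr(|\ba_j^\T\bv|\le h\mid a_{jl}=1)
\le\bar m\sum_{l\in\cU}\{\phi(v_l)+d^2/p\},
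\]
by comparing sampling with and without replacement. Finally, $d^2/p\to0$.
\end{proof}

\subsection{Invertibility on every core}

The upper threshold is a question of local resilience, in the sense of \citet{sudakov}, for the
rank of $A$. Its value comes from the following anti-concentration inequality. The limiting
constant $1/e$ also occurs in the Poisson-type inequalities of \citet{fox}, which we do not use.

\begin{lemma}\label{lem:anti}
Let $h>0$, and let $Y$ be the sum of $d-1\ge1$ independent draws from a distribution with finite
support. Suppose that every support point $t$ satisfies $|t|\le h$ or
$\pr(|t+Y|\le h)>\tau_d$. Then every support point satisfies $|t|\le5d^2h$.
\end{lemma}
\begin{proof}
Suppose not. After changing signs, some support point has $t_1>5d^2h$. Since $|t_1+Y|\le h$ has
positive probability, another has $t_2\le-(t_1-h)/(d-1)<-4dh$.

Call a support point $t$ large if $|t|>h$. The events $\{|t+Y|\le h\}$ are disjoint for values of
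$t$ more than $2h$ apart, and $\tau_d>1/3$. Hence every large point is within $2h$ of $t_1$ or of
$t_2$. Let $\pi_1$ and $\pi_2$ be the probabilities of these two types, given that a draw is large.
Let $J_1$ and $J_2$ count them among the $d-1$ draws, and put $P_i=\pr(J_1+J_2=i)$.

Let $\mathcal L$ be the set of nonzero pairs $(i_1,i_2)$ of nonnegative integers with
$i_1+i_2\le d$ and $|i_1t_1+i_2t_2|\le2dh$. If $|t_1+Y|\le h$, then $(J_1+1,J_2)\in\mathcal L$.
If $|t_2+Y|\le h$, then $(J_1,J_2+1)\in\mathcal L$. Averaging the two probabilities with weights
$\pi_1$ and $\pi_2$ gives
\begin{equation}\label{avg}
\tau_d<\sum_{(i_1,i_2)\in\mathcal L}P_{i_1+i_2-1}\binom{i_1+i_2}{i_1}\pi_1^{i_1}\pi_2^{i_2}.
\end{equation}
Since $t_1>4dh$ and $t_2<-4dh$, each pair in $\mathcal L$ has $i_1,i_2\ge1$. For the same reason,
the difference of two distinct pairs has two nonzero coordinates of the same sign. The values
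$i_1+i_2-1$ are therefore distinct, no two are consecutive, and they form a set
$\mathcal I\subset\{1,\ldots,d-1\}$.

For $1\le i\le r-1$, we have
\[
\binom ri\pi_1^i\pi_2^{r-i}\le b_i:=\binom ri(i/r)^i(1-i/r)^{r-i}\le\tau_r\le1/2 .
\]
Indeed, $b_{i+1}/b_i=(1+1/i)^i/\{1+1/(r-i-1)\}^{r-i-1}$ increases with $i$, so the maximum is
$b_1=b_{r-1}=\tau_r$. Also, $J_1+J_2$ is binomial, so $P_{i-1}P_{i+1}\ge P_i^2/4$ for
$1\le i\le d-2$. It follows that $P_i\le P_{i-1}+P_{i+1}$ for these $i$.

If $d-1\notin\mathcal I$, summing this inequality gives $\sum_{i\in\mathcal I}P_i\le2/3$. The right
side of \eqref{avg} is then at most $1/3$. If $d-1\in\mathcal I$, then $d-2\notin\mathcal I$, and the
same summation gives $\sum_{i\in\mathcal I\setminus\{d-1\}}P_i\le\frac23(1-P_{d-1})$. The right side
is then at most $\tau_dP_{d-1}+\frac13(1-P_{d-1})\le\tau_d$. Both cases contradict \eqref{avg}.
\end{proof}

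It suffices to prove Theorem~\ref{thm:main} for small $\eta$. Since
$\theta\le\nu/(1+\nu)<1/2$, we may assume that
\[
\beta_0:=\min\big[\log p,\ 1/\{(1+\eta)\theta\}\big]\ge2,
\]
where $1/0=\infty$. For $1\le\beta\le\beta_0$ we have $(d-1)^{\beta-1}\le m^{1/(1+\eta)}=o(m)$.
We also fix $D$ so close to one that
\begin{equation}\label{Dchoice}
2^{\eta/2}(2-D)/D>1 .
\end{equation}
Exponents written $O(1)$ depend only on the fixed parameters.

\begin{lemma}\label{lem:inv}
Fix $\alpha<\alpha_2$ and suppose that (P1)--(P4) hold. For every $\alpha$-core $\cT$, every
$\beta\in[2,\beta_0]$ and every $\bv$, we have $\|\bv\|_\beta\le m^{O(1)}\|A_\cT\bv\|_\beta$.
\end{lemma}
\begin{proof}
By scaling, it suffices to show that $\|A_\cT\bv\|_\beta\le1$ implies
$\|\bv\|_\beta\le m^{O(1)}$. Put $h=s_1^{-1/\beta}\le mp^{-1/\beta}$. At most $s_1$ rows of $\cT$
have $|\ba_j^\T\bv|>h$.

{\it Step 1: at most $2s_1$ entries have $|v_l|>5d^2h$.}
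At most $s_1$ indices with $|v_l|>h$ have a unique member in $\cT$. Let $\mathcal V$ be the set of the
other indices with $|v_l|>h$. Put $\tau'=(1-2\alpha)/(1-\omega)$, which exceeds $\tau$ because
$\alpha<\alpha_2$. By (P1), each $l\in\mathcal V$ has at least $(\tau'-o(1))\bar m$ shared members
in $\cT$.

Let $\cU\subset\mathcal V$ have size $s_1$. By (P2), the number of shared rows that meet $\cU$ and have
$|\ba_j^\T\bv|\le h$ is at least
\[
(\tau'-o(1))\bar ms_1-X_A(\cU)-s_1=(\tau'-o(1))\bar ms_1 .
\]
By (P4), the average of $\phi(v_l)$ over $\cU$ is at least $\tau'-o(1)$. Thus fewer than $s_1$ indices
in $\mathcal V$ have $\phi(v_l)<(\tau+\tau')/2$.

Remove these indices and the at most $s_1$ indices set aside above. Draw the summands of $Y$ from the
remaining entries instead of from all entries. This changes $\phi$ by at most $2ds_1/p=o(1)$. Since
$\tau_d\to\tau$, Lemma~\ref{lem:anti} applies to the empirical distribution of the remaining entries
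and proves the claim.

{\it Step 2: an $\ell_1$ bound.}
All row and column sums of $A$ are at most $2m$, so its $\ell_1$ and $\ell_\beta$ operator norms are at
most $2m$. By (P1) and (P2), $N_{A_\cT}(\cU)\ge b|\cU|$ for $|\cU|\le2s_1$, where $b=(1-2\alpha)m/2$.
Write $\bv=\bv'+\bv''$, where $\bv'$ keeps the entries larger than $5d^2h$ in absolute value.
Lemma~\ref{lem:exp}, with exponent one and the second part of (P2), gives
\[
\|\bv'\|_1\le\|A_\cT\bv'\|_1\le q^{1-1/\beta}+2m\|\bv''\|_1 .
\]
As $\|\bv''\|_1\le5d^2hp$, we obtain $\|\bv\|_1\le m^{O(1)}p^{1-1/\beta}$.

{\it Step 3: the $\ell_\beta$ bound.}
Now let $\bv'$ keep the $s_0$ entries of largest absolute value. Then
$\|\bv''\|_\beta\le p^{1/\beta}\|\bv\|_1/s_0\le m^{O(1)}$. Apply Lemma~\ref{lem:exp} with $r=d-1$ and the
first part of (P2). Since $b\ge3D(d-1)^{\beta-1}$, its factor is at least
$3^{1/\beta}-1\ge1/\beta\ge1/m$. Hence
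\[
\|\bv'\|_\beta\le m\|A_\cT\bv'\|_\beta\le m(1+2m\|\bv''\|_\beta)\le m^{O(1)} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We work on the event of Lemma~\ref{lem:rand}. It implies the size conditions of
Theorems~\ref{thm:upper} and \ref{thm:lower} for every fixed $\zeta$.

{\it Part (a).} By (P1), $|\cS_l|>2\alpha|\cM_l|+1$ for all $l$. The upper bound follows from
\eqref{med}. The lower bound follows from Theorem~\ref{thm:lower} and $K\ge1$.

\medskip
{\it Part (b), upper bound.} Choose $\zeta>0$ with
$\alpha_1<\alpha-\zeta<\alpha+\zeta<\alpha_2$. On every $(\alpha+\zeta)$-core,
Lemma~\ref{lem:inv} gives $|v_l|\le m^{O(1)}\|A_\cT\bv\|_{\beta_0}$ for all $\bv$. By duality, $l$ has a
rule on $\cT$ with $\|\bw\|_{\beta_0/(\beta_0-1)}\le m^{O(1)}$. Since $\beta_0\ge2$, this rule satisfies
\begin{equation}\label{rules}
\|\bw\|_2\le m^{O(1)},\qquad
\|\bw\|_1\le m^{O(1)}q^{1/\beta_0}\le m^{O(1)}p^{(1+\eta)\theta}.
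\end{equation}
Thus $K^*(\alpha+\zeta)\le m^{O(1)}p^{(1+\eta)\theta}$. Apply Theorem~\ref{thm:upper}, noting that $d$
and $\log q$ are at most $m$.

\medskip
{\it Part (b), lower bound.} By Theorem~\ref{thm:lower}, it suffices to show that
$K(\alpha-\zeta)\ge m^{-O(1)}p^{(1-\eta)\theta}$. This is trivial for $d=2$, so let $d\ge3$. Splitting
each $\cS_l$ into two nearly equal halves shows that the shared variables form an
$(\alpha-\zeta)$-core $\cT$. Let $\bw$ be a rule for $l=1$ on $\cT$, viewed as a vector indexed by $\cT$.
Let $G$ be $A_\cT^\T$ with its first row removed. Then $G\bw={\bf0}$. Also
$\|\bw\|_\infty\ge1/(2m)$, because the weights on $\cM_1$ sum to one.

By (P1) and (P3), Lemma~\ref{lem:exp} applies to $G$ with $s=s_0$, $b=d-D$ and $r=2m$. Define
$\beta\in(1,2)$ by $1-1/\beta=(1-\eta)\theta$. Then
\[
\beta-1\le(1-\eta)\frac{\log(d-1)}{\log m},\qquad\text{so}\qquad
(2m)^{\beta-1}\le(d-1)^{1-\eta/2}.
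\]
Since $d-D\ge(d-1)(2-D)$, the ratio $b/(Dr^{\beta-1})$ is at least the left side of \eqref{Dchoice}.
The factor in Lemma~\ref{lem:exp} is therefore at least a constant $c_\eta>0$.

Let $\bw'$ keep the $s_0$ entries of $\bw$ of largest absolute value, and put $\bw''=\bw-\bw'$. Then
\[
\frac{c_\eta}{2m}\le c_\eta\|\bw'\|_\beta\le\|G\bw'\|_\beta=\|G\bw''\|_\beta
\le2m\,p^{1/\beta}\frac{\|\bw\|_1}{s_0}.
\]
Hence $\|\bw\|_1\ge m^{-O(1)}p^{1-1/\beta}$, as required.

\medskip
{\it Part (b), unique variables only.} In \eqref{two}, take $\bv=\be_l/2$ and let $\cB_0$ and $\cB_1$ be
the two halves of $\cS_l$. Outside $\cS_l$, set $u_j=0$ under hypothesis 0 and $u_j=f_j$ under
hypothesis 1. Unique variables outside $\cS_l$ have $f_j=0$. So the unique variables have the same joint
law under both hypotheses, while $r_{lk}$ differs by at least $2/5$.

\medskip
{\it Part (b), $\cB$ revealed.} The set $\cT=\cB^c$ and every $\cT\setminus\{j\}$ are $\alpha$-cores.
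By \eqref{rules}, there are rules $\bw_l$ for $l$ on $\cT$ with $\|\bw_l\|_2\le m^{O(1)}$. For $j\in\cT$,
summing at most $d$ such rules on $\cT\setminus\{j\}$ gives $\bu_j$ with $A^\T\bu_j=\ba_j$ and
$\|\bu_j\|_2\le m^{O(1)}$. The estimators
\[
\widehat\gamma_j=\be_j^\T\widehat C(\be_j-\bu_j),\qquad
\widehat\sigma_{lk}=\bw_l^\T\widehat C\bw_k-\sum_{j\in\cT}w_{lj}w_{kj}\widehat\gamma_j
\]
are unbiased. They involve at most $p^2+q$ sample covariances of Gaussian variables with variances at
most $m^{O(1)}$. By Bernstein's inequality, the expected maximum error of these covariances is at most
$m^{O(1)}/\sqrt n$. Since $\sum_j|w_{lj}w_{kj}|\le m^{O(1)}$, a bound of the same form holds for
$\widehat\Sigma$, and hence for the clipped correlations.

\medskip
{\it Part (c).} Let $\cU=\{1,\ldots,\lfloor p/d\rfloor\}$. Set $v_l=d-1$ on $\cU$ and $v_l=-1$ elsewhere.
Let $\cT$ be the shared rows with exactly one of their ones in $\cU$, so that $A_\cT\bv={\bf0}$. A shared
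member of $l$ lies in $\cT$ with probability $(1-1/d)^{d-1}+o(1)$ if $l\in\cU$. If $l\notin\cU$, this
probability is $(d-1)d^{-1}(1-1/d)^{d-2}+o(1)$. Both equal $\tau+o(1)$.

Split the rows outside $\cT$ into two sets by independent fair coins. By Chernoff's bound, with probability
tending to one, each set contains $(\alpha_2+o(1))m$ members of every higher-level variable. For
$\alpha>\alpha_2$, both sets are admissible. Hence $K(\alpha)=\infty$, and Lemma~\ref{lem:id} completes
the proof. \qed

\end{document}
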